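# Reliability of optical fiber channels with zero and nonzero dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonlinearity can make a fiber more reliable than a linear channel with the same signal power and noise. The fiber is described by the sampled stochastic nonlinear Schrödinger equation, with independent frames and a constraint on the average power. Reliability is measured by the error exponent at vanishing code rate, which for the linear channel is half the signal-to-noise ratio. For the Kerr channel with zero dispersion we find the same value, up to an additive absolute constant. This channel is an exception. In the weak-noise limit, any nonzero constant dispersion multiplies the exponent by a factor strictly greater than one. So does any smooth departure from the Kerr law at zero dispersion. For a weak dispersion map, even one with zero average, the weak-noise gain is exactly of first order in the map strength.

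***Introduction.*** A noisy channel is characterized by its capacity and also by its reliability, the exponential rate at which the error probability of the best code falls with the code length. For additive white Gaussian noise (AWGN) with signal-to-noise ratio $s$, Shannon [1] found that this exponent, per complex sample, tends to $s/2$ as the code rate tends to zero. At positive rates it is no larger.

In fiber optics the AWGN channel usually serves as an ideal that the Kerr effect can only spoil. Mitra and Stark [2] modeled the nonlinearity by a multiplicative noise. Turitsyn, Derevyanko, Yurkevich and Turitsyn [3] tested this idea on the solvable channel with zero average dispersion, studied earlier by Mecozzi [4]. They showed that both models have unbounded capacity, and warned that the two mechanisms affect correlations differently. Later work sharpened the high-power capacity without dispersion [5], extended the lower bound to a dispersive model [6], and proved that the capacity of the sampled fiber never exceeds $\ln(1+s)$ [7]. Capacities above the linear value are known with in-line regenerators [8] or with a receiver that collects a broadened spectrum [9]. Both lie outside that model.

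Multiplicative noise cannot improve the reliability, since a receiver that is told its realization faces an AWGN channel. Is the same true of nonlinearity? We have not found this question in the literature. Rare errors in fiber links have been estimated by the optimal fluctuation method [10]. The closest work is that of Rafie Borujeny and Kschischang [11], who measured the separation of two inputs of the dispersionless channel by the noise energy needed to confuse them, and used it to design constellations. We use a variant of their distance.

In this Letter a frame of $m$ samples, $u\in\mathbb C^m$, propagates over $0\le z\le1$ according to

$$du=V(u)\,dz+\sqrt N\,dW,\qquad V(u)=iAu+i\gamma\,(|u_k|^2u_k)_{k=1}^m .\tag{1}$$

The $W_k$ are independent complex Wiener processes with $\mathbb E|W_k(1)|^2=1$. The Hermitian matrix $A$ is the discretized dispersion operator. It is not diagonal when the dispersion is nonzero and $m\ge2$, while $A=0$ gives the channel of [3]. Different frames propagate independently, as in [6].

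A code of rate $R$ has $\lceil e^{nR}\rceil$ words of $n$ samples, each word of energy at most $nS$. Let $P_e(n,R)$ be the least achievable maximal error probability. Put $s=S/N$ and

$$\mathcal E=\lim_{R\downarrow0}\ \limsup_{n\to\infty}\frac{-\ln P_e(n,R)}n,\qquad G=\liminf_{N\to0}\frac{\mathcal E}{s/2},$$

where the last limit is taken at fixed $S$. We call $G$ the gain. If $G>1$, then at weak noise the fiber has a larger error exponent than the linear channel on an interval of positive rates. We prove four statements.

**(i)** *If $A$ is diagonal, then $s/2\le\mathcal E\le s/2+C$ for all $\gamma,S,N$, with an absolute constant $C$. In particular $G=1$.*

**(ii)** *If $A$ is constant and not diagonal, then $G>1$ for all $S>0$ and $\gamma\ne0$. Moreover, there are $\kappa>1$ and $\varepsilon>0$, depending only on $A$, such that*

$$\mathcal E\ge\kappa\,s/2\qquad\text{whenever}\quad 0<|\gamma|(S+N)\le\varepsilon .$$

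**(iii)** *Let $A=\beta\nu(z)A^0$, where $A^0$ is not diagonal and the real bounded map $\nu$ is not zero almost everywhere. Its average may vanish. For fixed $S>0$ and $\gamma\ne0$ there are $C_1,C_2>0$ such that $C_1|\beta|\le G-1\le C_2|\beta|$ for all small $\beta$.*

**(iv)** *Let $A=0$, and replace $\gamma|u_k|^2$ by $f(|u_k|^2)$ with $f$ real and smooth on $[0,\infty)$. Then $G=1$ if $f$ is affine, and otherwise $G>1$ for all $S>0$.*

By (ii), the reliability of a dispersive fiber is discontinuous at $\gamma=0$, at every signal-to-noise ratio.

***Calculation of a distance between signals.*** In all these models $\mathrm{Re}\langle u,V(u)\rangle=0$, where $\langle u,v\rangle=\sum\bar u_kv_k$. By Itô's formula, the process $|u(z)|$ with input $x$ therefore has the same law as $|x+\sqrt NW(z)|$.

Let $\mathcal B(x,x')=-\ln\int\sqrt{P(u|x)P(u|x')}\,du$ be the Bhattacharyya distance between two output laws. Take a finite alphabet of frames $x_j$ with probabilities $p_j$ and mean energy $P=\sum p_j|x_j|^2\le mS$. Gallager's expurgated bound [12] at zero rate reads

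$$m\,\mathcal E\ge\sum_{j,k}p_jp_k\,\mathcal B(x_j,x_k).\tag{2}$$

To recall why, draw the letters of all words independently. A word meets the energy constraint with probability bounded away from zero. The distance between two words falls a fixed fraction below its mean with exponentially small probability. At small rates one can delete the offending words and apply the union bound. The same argument allows different alphabets in fixed fractions of the frames. Both the energy and the right side of (2) are then averaged.

First take the on–off alphabet $\{0,x\}$, in units where $N=1$. The Cauchy–Schwarz inequality gives

$$e^{-\mathcal B(0,x)}\le\big(\mathbb E_0e^{|x||u(1)|}\ \mathbb E_xe^{-|x||u(1)|}\big)^{1/2}\le e^{-|x|^2/2}\,\mathbb Ee^{|x||W(1)|}=e^{-|x|^2/4+O(|x|)}.$$

Give $x$ the probability $mS/|x|^2$ and let $|x|\to\infty$. Then (2) yields $\mathcal E\ge s/2$ for every model considered here.

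For weak noise, $\mathcal B$ can be estimated variationally. A path $q(z)$ requires the force $\theta=\dot q-V(q)$ and has action $\int_0^1|\theta|^2dz$. Let $I_x(y)$ be the least action of a path from $x$ to $y$, and define

$$\mathcal D(x,x')=\tfrac12\min_y\,[I_x(y)+I_{x'}(y)].$$

The modulus of a path changes at a rate at most $|\theta|$. Hence paths of bounded action are bounded in $H^1$, the minima are attained, and $I_x$ has compact sublevel sets.

The Freidlin–Wentzell theorem [13] states that $\limsup_{N\to0}N\ln\mathbb P_x(u(1)\in F)\le-\inf_FI_x$ for closed sets $F$. It applies because the Gaussian tail of $\sup|u|$ lets us cut off $V$ outside a large ball. For any $\delta>0$, cover $\mathbb C^m$ by finitely many closed sets on each of which $\inf I_x+\inf I_{x'}\ge2\mathcal D-\delta$. Applying Cauchy–Schwarz on each set gives

$$\liminf_{N\to0}N\mathcal B(x,x')\ge\mathcal D(x,x').\tag{3}$$

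Define the *excess* of an alphabet of any mean energy $P$ by

$$\Delta=\sum_{j,k}p_jp_k\,\mathcal D(x_j,x_k)-P/2 .$$

Use this alphabet in a fraction $\frac12\min(1,mS/P)$ of the frames, and spend the remaining energy on on–off keying in the others. Equations (2) and (3) give

$$G\ge1+\frac{\Delta}{\max(mS,P)} .\tag{4}$$

A single alphabet of positive excess thus produces a gain at every power. For the Euclidean distance $\frac14|x-x'|^2$ of the linear channel, the excess is $-\frac12|\sum p_jx_j|^2$, which vanishes for every centered alphabet.

***Channel without dispersion.*** We now prove the upper bound in (i). A diagonal $A$ is removed by rotating each sample, and rescaling sets $N=1$. Consider one sample. The gauge substitution of [3, 4] gives $u(1)=B(1)\exp(i\gamma\int_0^1|B|^2dz)$, where $B$ is a Brownian motion started at $x$. We label the input by

$$a=x\,e^{i\gamma|x|^2/2},\tag{5}$$

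as in split nonlinearity compensation [14], and rotate $B$ so that it starts at $a$.

Write $y=B(1)$ and $B=\ell+\eta$. Here $\ell(z)=(1-z)a+zy$, and $\eta$ is a Brownian bridge independent of $y$. Since

$$\int_0^1|\ell|^2dz=\tfrac12|a|^2+\tfrac12|y|^2-\tfrac16|y-a|^2,$$

the output is

$$u(1)=y\,e^{i\gamma(|y|^2/2+\Theta)},\qquad\Theta=Z-\tfrac16|y-a|^2,\qquad Z=\int_0^1\big(2\,\mathrm{Re}\,\bar\ell\eta+|\eta|^2\big)dz.$$

Giving the pair $(y,\Theta)$ to the receiver can only help it, and the channel $a\mapsto(y,\Theta)$ does not contain $\gamma$.

Fix two labels $a=c+h$ and $a'=c-h$. Put $\sigma=1+|a|+|a'|$, and consider $y=c+w$ with $|w|\le1$. We claim that, given such a $y$ and either label, $Z$ has density at least $\mathrm{const}/\sigma$ on $[\sigma,4\sigma]$. All constants in this section are positive and absolute.

By symmetry take the label $a$, and expand in the basis $\sqrt2\sin\pi jz$. The coefficients $\eta_j$ are independent complex Gaussians with $\mathbb E|\eta_j|^2=(\pi j)^{-2}$, and

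$$\ell_j=\sqrt2\,\frac{a-(-1)^jy}{\pi j}.$$

The maximum $L=\max_j|\ell_j|$ occurs at $j=1$ or $j=2$. It is comparable to $|a|+|y|$, so $1+L$ is comparable to $\sigma$. Let $\xi$ be the real component of the corresponding $\eta_j$ along $\ell_j$. Then

$$Z=2L\xi+\xi^2+Z_1+Z_2,$$

where $Z_1$ and $Z_2\ge0$ collect the remaining linear and quadratic terms and are independent of $\xi$.

We have $\mathbb EZ_1^2\le L^2/3$ and $\mathbb EZ_2\le1/6$, and $(Z_1,Z_2)$ has the same law as $(-Z_1,Z_2)$. So with probability at least $1/4$, both $-L\le Z_1\le0$ and $Z_2\le1$. On this event every value of $Z$ in $[\sigma,4\sigma]$ is attained at some $\xi\in[0,\mathrm{const}]$. There the density of $\xi$ is bounded below, and $dZ/d\xi=2L+2\xi\le\mathrm{const}\cdot\sigma$. This proves the claim.

Next, $|w\mp h|^2$ differs from $|h|^2$ by at most $\sigma$. Consider the cylinder

$$|w|\le1,\qquad 2\sigma\le\Theta+|h|^2/6\le3\sigma,$$

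of volume $\pi\sigma$. On it the two densities of $(y,\Theta)$ are at least $\mathrm{const}\cdot\sigma^{-1}\exp(-|h|^2\pm2\,\mathrm{Re}\,\bar hw)$.

For two words of length $n$, multiply these bounds, with $h$ and $w$ now vectors. Under the uniform law on the product of the cylinders, $2\,\mathrm{Re}\langle h,w\rangle$ has mean zero and variance $|h|^2$. By Chebyshev's inequality, the minimum of the two densities has integral at least

$$\tfrac34\exp\big(-|h|^2-2|h|-\mathrm{const}\cdot n\big).$$

This bounds the sum of the two error probabilities from below, for any decoder.

The relabeling (5) preserves energy. Averaging over pairs, as in Plotkin's bound, shows that among $M$ words some pair has $|h|^2\le\frac M{M-1}\,\frac{ns}2$. Hence, for $R>0$ and large $n$,

$$P_e(n,R)\ge e^{-n(s/2+C)}.\tag{6}$$

This completes the proof of (i).

***A criterion for the gain.*** In this section $V$ is any smooth field, independent of $z$, with $\mathrm{Re}\langle u,V(u)\rangle=0$ and $V(u)=iAu+O(|u|^3)$. Write $q=r\omega$ with $|\omega|=1$, and let $\theta_\perp$ be the part of the force tangent to the sphere. Then

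$$|\theta|^2=\dot r^2+|\theta_\perp|^2,\qquad\dot\omega=\frac{V(r\omega)}r+\frac{\theta_\perp}r.\tag{7}$$

The field $V(r\omega)/r$ is smooth for all real $r$.

From now on $t=1-z$. For real $c,h$, let $\Xi(c,h)$ be the map $\omega(0)\mapsto\omega(1)$ defined by (7) with $\theta_\perp=0$ and $r=c+th$. Put

$$\Psi(a,b)=\Xi(c,-h)^{-1}\circ\Xi(c,h),\qquad a=c+h,\quad b=c-h.$$

For $a,b>0$, equation (7) shows that

$$\mathcal D(a\omega,b\omega')\ge\tfrac14(a-b)^2,\quad\text{with equality only if }\ \omega'=\Psi(a,b)\,\omega.\tag{8}$$

Indeed, equality forces $\theta_\perp=0$ on both paths, with radii that vary linearly and meet at $c$. The inequality itself is the radial bound of [11].

We will show that an alphabet of positive excess exists unless

$$\Psi(b,0)\circ\Psi(a,b)=\Psi(a,0)\qquad\text{for all }a,b>0.\tag{9}$$

Define the norm-preserving map $T(a\omega)=a\,\Psi(a,0)\,\omega$. For the channel of [3] this is (5). The main estimate is that, for fixed $x\ne0$ and $x_0\to0$,

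$$\mathcal D(x,x_0)\ge\tfrac14|Tx-x_0|^2-o(|x_0|).\tag{10}$$

To prove it, put $a=|x|$, $b=|x_0|$ and $\omega_*=Tx/a$. We may assume $\mathcal D\le(a+b)^2/4$, since otherwise (10) is immediate. Take minimizing paths $q^+$ from $x$ and $q^-$ from $x_0$. Join their radii into one function on $[0,2]$, by setting $\rho(z)=|q^-(z)|$ and $\rho(2-z)=|q^+(z)|$ for $z\le1$. Join the forces in the same way. By (7),

$$\int_0^2\Big[\Big(\dot\rho-\frac{a-b}2\Big)^2+|\theta_\perp|^2\Big]dz=2\mathcal D-\frac{(a-b)^2}2\le2ab.$$

It follows that $|\rho(z)-b-z(a-b)/2|\le\sqrt{2abz}$, so $\rho(z)\to az/2$ uniformly.

Set $\zeta=\sqrt b$. For small $b$ we have $\rho\le a\zeta$ on $[0,\zeta]$ and $\rho\ge az/4$ on $[\zeta,2]$. Therefore

$$\int_\zeta^2\frac{|\theta_\perp|}\rho\,dz\le\sqrt{2ab}\ \frac4{a\sqrt\zeta}\longrightarrow0.$$

Apply Gronwall's inequality to (7), first forward along $q^+$ and then backward along $q^-$ from $1$ to $\zeta$. It shows that the direction $\omega^-(\zeta)$ of $q^-(\zeta)$ tends to $\omega_*$.

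On the initial segment the dynamics is almost linear:

$$e^{-iA\zeta}q^-(\zeta)-x_0=\int_0^\zeta e^{-iAz}\theta\,dz+O(\zeta^4).$$

Project this onto the unit vector $e^{-iA\zeta}\omega^-(\zeta)$, which also tends to $\omega_*$. We obtain

$$\int_0^\zeta|\theta|\,dz\ge\rho(\zeta)-\mathrm{Re}\langle\omega_*,x_0\rangle-o(b).$$

The rest of the two paths contributes $\int_\zeta^2|\theta|\,dz\ge a-\rho(\zeta)$. The sum is at least $|Tx-x_0|-o(b)$. Since $2\mathcal D\ge\frac12(\int_0^2|\theta|\,dz)^2$, estimate (10) follows.

Now suppose that (9) fails for some $a,b$ at a point $\omega$. Take

$$x_1=a\,\omega,\qquad x_2=b\,\Psi(b,0)^{-1}\Psi(a,0)\,\omega .$$

Then $Tx_1$ and $Tx_2$ lie on one ray, but the equality condition in (8) is violated. Hence $\mathcal D(x_1,x_2)=\frac14|Tx_1-Tx_2|^2+\delta$ with $\delta>0$.

Give each of these letters probability $p$. Give probability $1-2p$ to

$$x_0=-\frac p{1-2p}\,(Tx_1+Tx_2).$$

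The alphabet $\{Tx_1,Tx_2,x_0\}$ is centered, so its Euclidean excess is zero, and it has the same energy as $\{x_1,x_2,x_0\}$. Comparing the two by (10), we find

$$\Delta\ge2p^2\delta-o(p^2)>0$$

for small $p$. This proves the criterion.

***Constant dispersion and non-Kerr laws.*** For the fiber (1), put $Q(u)=\langle u,Au\rangle$ and $K(u)=\frac\gamma2\sum|u_k|^4$. With $\theta_\perp=0$, equation (7) becomes the Hamiltonian system

$$\dot\omega=i\,\partial H/\partial\bar\omega,\qquad H=Q+r^2K .$$

Its flow preserves volume and norm, and hence the uniform measure on the unit sphere.

Assume that (9) holds. Both sides are real-analytic in $(a,b)$, so it holds for all real $a,b$. Only $r^2$ enters $H$, which gives $\Psi(-b,0)=\Psi(b,0)$. Then (9) gives $\Psi(a,b)=\Psi(a,-b)$. Reversing the sign of $b$ exchanges $c$ and $h$. Taking $c=1$, we get

$$\Xi(1,-h)^{-1}\circ\Xi(1,h)=\Xi(h,-1)^{-1}\circ\Xi(h,1).\tag{11}$$

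We differentiate (11) at $h=0$ using variation of constants: if $H_z^h$ has flow $\Phi^h_z$, then the derivative of $(\Phi_1^0)^{-1}\circ\Phi_1^h$ at $h=0$ is the Hamiltonian field of $\int_0^1(\partial_hH_z^h)|_{h=0}\circ\Phi_z^0\,dz$.

Let $\varphi_z$ be the flow of $Q+K$, and $\chi_z$ the flow of $Q+t^2K$. The derivatives of the two sides of (11) are twice the Hamiltonian fields of

$$U_1=\int_0^12t\,K\circ\varphi_z\,dz,\qquad U_2=\int_0^12t\,K\circ\chi_z\,dz .$$

So $U_1-U_2$ is constant on the sphere. The constant is zero, because both functions have the same mean as $K$.

Each integral can be rewritten through an energy balance. The function $Q+K$ is conserved along $\varphi_z$. Along $\chi_z$, the derivative of $Q+t^2K$ is $-2tK$. Thus

$$U_1=Q+K-\int_0^12t\,Q\circ\varphi_z\,dz,\qquad U_2=Q+K-Q\circ\chi_1,$$

and we arrive at

$$Q\circ\chi_1=\int_0^12(1-z)\,Q\circ\varphi_z\,dz.\tag{12}$$

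The functions $Q\circ\varphi_z$ and $Q\circ\chi_1$ all have the same $L^2$ norm on the sphere. In a Hilbert space, an average of vectors of equal norm retains that norm only if the vectors coincide. By continuity in $z$, it follows that $Q\circ\varphi_z=Q$ for all $z\in[0,1]$. Differentiating at $z=0$ gives

$$\gamma\sum_{j,k}A_{jk}\,\big(|\omega_k|^2-|\omega_j|^2\big)\,\bar\omega_j\omega_k=0 .$$

If $\gamma\ne0$, testing this on vectors with two nonzero components shows that $A$ is diagonal.

So for nondiagonal $A$ and $\gamma\ne0$, condition (9) fails. An alphabet with $\Delta>0$ exists, and (4) gives $G>1$.

For the second part of (ii), rescale $u$ by $|\gamma|^{1/2}$. This replaces $(\gamma,S,N)$ by $(\pm1,|\gamma|S,|\gamma|N)$. For either sign, fix an alphabet with $\Delta>0$ and mean energy $P$, and choose $1<\kappa<1+2\Delta/P$. By (3), its mean Bhattacharyya distance is at least $\kappa P/(2N)$ for all small $N$. If $mS\le P$, use it in a fraction $mS/P$ of the frames and leave the others empty. Then (2) gives $\mathcal E\ge\kappa s/2$. Taking the smaller constants for the two signs completes (ii).

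Up to the conclusion that $Q$ is conserved, the argument used only that $K$ is a real quartic form invariant under a global phase. Statement (ii) therefore also holds for the periodic version of the strictly band-limited fiber of [15], with nonzero dispersion and at least three consecutive Fourier modes $u_k$. There $Q$ is not conserved, because $K$ contains the phase-mismatched term $u_{k-1}u_{k+1}\bar u_k^2$.

To prove (iv), take $m=1$ and put $F(r)=f(r^2)$. The map $\Psi(a,b)$ is the rotation by

$$\psi(a,b)=\int_0^1[F(c+th)-F(c-th)]\,dt.$$

If (9) holds, then $\psi(c+h,c-h)=g(c+h)-g(c-h)$, where $g=\psi(\cdot,0)$. A multiple of $2\pi$ is excluded by continuity at $h=0$. Comparing the coefficients of $h$ and $h^3$ gives

$$F'=2g',\qquad F'''/12=g'''/3 .$$

Hence $F'''=0$ for $r>0$. Since $F'(0)=0$, the function $f$ is affine. Every other $f$ has $G>1$ by the criterion, and the affine case is (i).

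***Weak dispersion management.*** We begin (iii) with the upper bound. Rescale to $N=1$ and suppose $\|A(z)\|\le\lambda\le1$. Fix a long code of positive rate and a decoder. By (6), for some word the error event has probability at least $e^{-\Lambda}$ under the law $\mathbb P^0$ with $A=0$, where $\Lambda=n(s/2+C)$.

The modulus of the whole word is that of a Brownian motion in $\mathbb C^n$. So $\mathbb P^0(\sup_z|u|^2>\Gamma)\le e^{-\Lambda}/4$ for some $\Gamma=\mathrm{const}\cdot n(1+s)$. By Girsanov's theorem,

$$\frac{d\mathbb P^A}{d\mathbb P^0}=\exp\Big(Y-\int_0^1|Au|^2dz\Big),\qquad Y=2\,\mathrm{Re}\int_0^1\langle iAu,dW\rangle .$$

When $\sup|u|^2\le\Gamma$, the quadratic variation of $Y$ is at most $2\lambda^2\Gamma$. By the exponential martingale inequality, the part of this event on which $Y<-2\lambda\sqrt{\Gamma(\Lambda+2)}$ has probability at most $e^{-\Lambda-2}$. Discarding the two exceptional events, we obtain

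$$\mathbb P^A(\text{error})\ge\tfrac12\exp\Big(-\Lambda-2\lambda\sqrt{\Gamma(\Lambda+2)}-\lambda^2\Gamma\Big).$$

Thus $\mathcal E\le s/2+C+\mathrm{const}\cdot\lambda(1+s)$, and $G-1\le C_2|\beta|$.

For the lower bound we first find the minimizing paths at $\beta=0$, where the action splits over the samples. Consider one sample with real labels $a=c+h$ and $a'=c-h$ in the sense of (5). Put $\rho=\max(|a|,|a'|)$ and assume $|\gamma|\rho^2\le1/2$. We claim that the unique minimizing pair is

$$q^\pm=(c\pm th)\,e^{i\phi^\pm},\qquad\phi^\pm=\gamma\Big[c^2\big(\tfrac12-t\big)-h^2\big(\tfrac16+\tfrac{t^3}3\big)\mp ch\,t^2\Big].\tag{13}$$

These paths start at the two inputs and meet at $z=1$. Their forces are $\theta^\pm=\mp he^{i\phi^\pm}$, and their total action is $(a-a')^2/2$.

Given any meeting pair, define a curve on $[-1,1]$ by $w(\pm t)=q^\pm(z)\exp(i\gamma\int_z^1|q^\pm|^2)$. The total action is $\int|\dot w|^2$. Write $w=\ell+\eta$, where $\ell$ is affine and $\eta(\pm1)=0$, and set $X=\|\dot\eta\|_2$.

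The endpoints of $w$ are $a$ and $a'$, each multiplied by a phase factor. Since $\int\mathrm{sgn}(t)|\ell|^2dt=(a^2-a'^2)/2$, the difference of the two phases is

$$\vartheta=\gamma\int_{-1}^1\mathrm{sgn}(t)\big(2\,\mathrm{Re}\,\bar\ell\eta+|\eta|^2\big)dt .$$

The total action equals $\frac12(a-a')^2+aa'(1-\cos\vartheta)+X^2$. If it is at most $\frac12(a-a')^2$, then $X\le\sqrt2\rho$ and $X\le\rho|\vartheta|/\sqrt2$. Using $\|\ell\|_2\le\sqrt2\rho$ and $\|\eta\|_2\le2X/\pi$, we get

$$X\le\Big(\frac4\pi+\frac4{\pi^2}\Big)|\gamma|\rho^2X\le0.85\,X .$$

Hence $X=0$ and $\vartheta=0$, which proves the claim.

Now assume, after renumbering, that $A^0_{12}=|A^0_{12}|e^{i\alpha}\ne0$. We may choose $\alpha$ freely by changing the phase reference of the second sample. Take real label vectors $c\pm h$, supported on the first two samples and small enough for (13).

Dispersion changes the force on a given path from $\theta$ to $\theta-iAq$. As $\beta\to0$, minimizing pairs are bounded in $H^1$. By uniqueness they converge, weakly in $H^1$ and uniformly, to (13). Expanding the action therefore gives

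$$\mathcal D\ge|h|^2+\sum_\pm\int_0^1\mathrm{Im}\langle\theta^\pm,Aq^\pm\rangle\,dz-o(\beta),$$

with the integral evaluated on (13). Introduce

$$[x,y]=\gamma(x_2y_2-x_1y_1),\qquad\mu_{c,h}=[c,c]\big(\tfrac12-t\big)-[h,h]\big(\tfrac16+\tfrac{t^3}3\big).$$

The diagonal entries of $A$ do not contribute, and the first-order term is

$$2\beta|A^0_{12}|\,(h_1c_2-h_2c_1)\int_0^1\nu(z)\cos(\alpha+\mu_{c,h})\,\sin\big([c,h]\,t^2\big)\,dz .$$

Use the four labels $\pm c\pm h$ with equal probabilities. At $\beta=0$ their excess is zero. Opposite labels give no first-order term. Of the other ordered pairs of distinct labels, four give the term above, and four give it with $c$ and $h$ exchanged. Hence

$$\Delta\ge\tfrac12\beta|A^0_{12}|\,(h_1c_2-h_2c_1)\,J-o(\beta),\tag{14}$$

$$J=\int_0^1\nu(z)\big[\cos(\alpha+\mu_{c,h})-\cos(\alpha+\mu_{h,c})\big]\sin\big([c,h]\,t^2\big)\,dz .$$

Take $\alpha=-\pi/2$. Then $J$ is an entire function of $[c,c]$, $[h,h]$ and $[c,h]$. These three numbers cover an open set as $c,h$ range over small linearly independent vectors. If $J$ vanished there, it would vanish identically. Its derivative in $[c,c]$ at $[c,c]=[h,h]=0$ would then give

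$$\int_0^1\nu(z)\,(1-t)^2(2+t)\,\sin(kt^2)\,dz=0\qquad\text{for all real }k.$$

Expanding in $k$, and using the density of polynomials in $t^4$, we would get $\nu=0$ almost everywhere.

So the coefficient in (14) is nonzero for some admissible $c,h$. Replacing $\alpha$ by $\alpha+\pi$ reverses its sign. For either sign of $\beta$ we therefore have a fixed alphabet with $\Delta\ge\mathrm{const}\cdot|\beta|$, and (4) completes the proof of (iii).

***Discussion and conclusions.*** For the sampled Kerr fiber with constant coefficients, the weak-noise reliability at vanishing rate exceeds the linear value by a fixed factor precisely when both dispersion and nonlinearity are present. The mechanism is geometric. In a Euclidean signal space, two signals opposite to a third lie on one ray, and are as close as their amplitudes permit. When (9) fails, two signals can both be opposite to a weak third one and still be further apart than that.

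This strengthens the warning of [3]. At weak noise, a dispersive Kerr fiber achieves an error exponent that no linear channel with the same additive noise and an extra multiplicative phase noise can reach. The channel of [3] does not show the effect, and among smooth intensity laws at zero dispersion only the Kerr law hides it.

There is no conflict with the capacity bound of [7], since our results concern low rates. The fixed factor in (ii) survives as $\gamma\to0$ because the signals become rare bursts with peak power of order $1/|\gamma|$, which an average power constraint allows. We have not optimized the alphabets, and the gains they certify may be numerically small. The largest gain for a given dispersion remains open, as does the question whether the constant $C$ in (i) can be taken to be zero.

**References**

[1] C. E. Shannon, Bell Syst. Tech. J. **38**, 611 (1959).

[2] P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).

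[3] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, Phys. Rev. Lett. **91**, 203901 (2003).

[4] A. Mecozzi, J. Lightwave Technol. **12**, 1993 (1994).

[5] M. I. Yousefi and F. R. Kschischang, IEEE Trans. Inf. Theory **57**, 7522 (2011).

[6] M. Sefidgaran and M. Yousefi, arXiv:2011.11341.

[7] G. Kramer, M. I. Yousefi, and F. R. Kschischang, arXiv:1503.07652; M. I. Yousefi, G. Kramer, and F. R. Kschischang, arXiv:1502.06455.

[8] K. S. Turitsyn and S. K. Turitsyn, Opt. Lett. **37**, 3600 (2012).

[9] G. Kramer, arXiv:1705.00454, Appendix G.

[10] G. Falkovich, I. Kolokolov, V. Lebedev, and S. K. Turitsyn, Phys. Rev. E **63**, 025601(R) (2001).

[11] R. Rafie Borujeny and F. R. Kschischang, arXiv:2001.08663.

[12] R. G. Gallager, IEEE Trans. Inf. Theory **11**, 3 (1965).

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, New York, 1984).

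[14] D. Lavery *et al.*, IEEE Photon. Technol. Lett. **28**, 1803 (2016).

[15] J. García, H. Ghozlan, and G. Kramer, arXiv:1707.05018.
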